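# Contractive means on non-smooth Finsler manifolds and convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mean on a metric space is contractive when it is 1-Lipschitz for the Wasserstein distance $W_1$, as the Fréchet mean is on symmetric cones. We study which non-Riemannian distances admit such a mean. On a connected metric space locally bi-Lipschitz to $\mathbb R^n$, the local existence of a contractive mean of two points forces almost all tangent norms to be linearly isometric. We then consider complete connected Finsler manifolds whose norm is continuous, and smooth in the base point after averaging over directions. They admit a contractive mean if and only if they are simply connected and the norm is parallel for a Riemannian metric of non-positive curvature. The Fréchet mean of this metric is then contractive. The norms need not be differentiable or strictly convex. Finally, the Hilbert geometry of a finite dimensional proper convex cone admits a contractive mean, or a conical bicombing, if and only if the cone is symmetric.

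**Keywords:** Contractive barycenter; conical bicombing; Fréchet mean; Berwald metric; Hilbert geometry; symmetric cone

## 1 Introduction

When data lie in a curved space, one expects their mean to move no more than the data do on average. The Fréchet mean on a complete simply connected Riemannian manifold of non-positive curvature has this property, see Sturm (2003). For a mean $M$ of two points, the property reads

$$d\big(M(x,y),M(x',y')\big)\le \tfrac12 d(x,x')+\tfrac12 d(y,y'),\qquad M(x,x)=x. \tag{1}$$

Chevallier and Nielsen (2024) introduced an explicit equivariant substitute for the Fréchet mean on a symmetric cone $\mathcal C$, built from an extrinsic mean on the space of rays $\mathcal C/\mathbb R_{>0}$. They suggest replacing the Riemannian distance as well, and ask for geodesics adapted to their mean. This leads to a general question: once the Riemannian setting is left, which distances still have a mean satisfying Eq.1? The space of rays is a natural test case, since it carries the invariant Hilbert distance for every proper convex cone, symmetric or not.

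Answers are known when shortest paths are unique, in which case Eq.1 is Busemann's condition of non-positive curvature. Kelly and Straus (1958) showed that this condition singles out the hyperbolic plane among planar Hilbert geometries. Ivanov and Lytchak (2019) proved that a smooth and strongly convex Finsler metric satisfies it locally if and only if it is parallel for a Riemannian metric of non-positive curvature. They note that smoothness is essential to their proof, and ask for extensions to non-smooth Finsler structures and more general metric spaces.

These results do not apply to the Hilbert distance on positive definite matrices of size at least 3. Its norms are neither smooth nor strictly convex, and shortest paths are not unique, yet the Riemannian midpoint satisfies Eq.1. On arbitrary cones, Nussbaum and Walsh (2004) obtained a weaker inequality for a particular choice of shortest paths.

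In this paper we prove three rigidity theorems in which $M$ is an arbitrary map satisfying Eq.1. No equivariance, symmetry or differentiability of $M$ is assumed.

The paper is organized as follows.

Section 2 defines contractive means and midpoint maps.

In section 3, we show that on a connected metric space locally bi-Lipschitz to $\mathbb R^n$, Eq.1 forces almost all tangent norms to be isometric. The proof uses a volume inequality along discrete geodesics.

In section 4, we classify the complete Finsler manifolds with a contractive mean, under a weak smoothness assumption in the base point. This assumption holds for every invariant norm on a homogeneous space.

In section 5, we prove that a Hilbert geometry has a contractive mean exactly when its cone is symmetric. Nothing is assumed about the boundary of the cone, and a solution of Eq.1 on one open subset already forces symmetry.

Section 6 lists open problems. The longer proofs are gathered in the appendix.

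## 2 Contractive means and midpoint maps

Let $(X,d)$ be a metric space.

**Definition 1.** A *contractive mean* on $X$ is a map $b$ from finitely supported probability measures to $X$, which sends the Dirac mass at $x$ to $x$ and satisfies $d(b(\mu),b(\nu))\le W_1(\mu,\nu)$. A *contractive midpoint map* on $U\subset X$ is a map $M:U\times U\to X$ satisfying Eq.1. The space $X$ is *locally contractive* if every point has a neighborhood carrying a contractive midpoint map.

A contractive mean restricts to a contractive midpoint map. Comparing $(x,y)$ with $(p,p)$ in Eq.1 gives

$$d(M(x,y),p)\le\tfrac12d(x,p)+\tfrac12d(y,p),\qquad p\in U. \tag{2}$$

Hence $M(x,y)$ is at distance $d(x,y)/2$ from $x$ and from $y$, and every ball contained in $U$ is stable under $M$.

On a complete stable set, dyadic iteration of $M$ gives constant speed shortest paths $\sigma(x,y,\cdot)$ from $x$ to $y$ such that

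$$d(\sigma(x,y,t),\sigma(x',y',t))\le(1-t)\,d(x,x')+t\,d(y,y'). \tag{3}$$

Such a family is called a conical bicombing, see Descombes and Lang (2015). A complete space has a conical bicombing if and only if it has a contractive mean, see Basso (2020).

A *Finsler manifold* is here a smooth manifold with a continuous function $F$ on its tangent bundle, whose restriction $F_x$ to each tangent space is a symmetric norm. It carries the associated length distance.

## 3 Tangent norms

Let $f$ be a Lipschitz map from an open subset of $\mathbb R^n$ to a metric space. Kirchheim (1994) proved that for almost every $x$ there is a seminorm $p$, the metric differential, such that

$$d(f(y),f(z))=p(y-z)+o(|y-x|+|z-x|). \tag{4}$$

He also proved the area formula for the Hausdorff measure $\mathcal H^n$, with Jacobian

$$\mathbf J(p)=\frac{\mathrm{Leb}\{u:|u|\le1\}}{\mathrm{Leb}\{u:p(u)\le1\}}.$$

When $f$ is a bi-Lipschitz parametrization of an open subset of $X$, the seminorm $p$ is a norm. We then call the point *regular*, and call $p$ its *tangent norm*, written $F_x$. On a Finsler manifold every point is regular and the two meanings of $F_x$ agree.

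**Theorem 1.** *Let $X$ be a connected metric space, locally bi-Lipschitz homeomorphic to open subsets of $\mathbb R^n$. If $X$ is locally contractive, there is a norm on $\mathbb R^n$ to which $\mathcal H^n$-almost all tangent norms are linearly isometric. If $X$ is moreover a Finsler manifold, this holds at every point.*

The proof is given in appendix 7.1. For instance, a connected manifold glued from finitely many normed polytopes can be locally contractive only if all its top dimensional cells have isometric norms.

**Corollary 1.** *Let $X$ be a connected, locally contractive Finsler manifold. If one tangent norm is Euclidean, then all are, and $X$ is locally CAT(0).*

*Proof.* The first claim follows from theorem 1. Take $y,z,p$ in a small closed ball, and put $m=M(y,z)$ and $c=M(m,\cdot)$. In a chart and along a subsequence, $2^k(c^k(w)-m)$ has a limit $L(w)$ for $w=y,z,p$. In the Euclidean norm $F_m$,

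$$|L(w)|=d(m,w),\qquad |L(w)-L(w')|\le d(w,w').$$

The triangle inequality gives $d(c^k(y),c^k(z))\ge2^{-k}d(y,z)$, so $L(z)=-L(y)$. By the parallelogram law,

$$d(p,y)^2+d(p,z)^2\ge2d(p,m)^2+\tfrac12d(y,z)^2,$$

which is the CAT(0) inequality. $\square$

## 4 Parallel norms and Fréchet means

**Definition 2.** A Finsler manifold is *weakly smooth* if it is covered by charts in which

$$f^\rho(x)=\int_{\mathbb R^n}F_x(u)\rho(u)\,du \tag{5}$$

is a smooth function of $x$ for every $\rho\in C_c^\infty(\mathbb R^n)$.

This puts no condition on an individual norm. Classical Finsler metrics are weakly smooth. So are invariant norms on homogeneous spaces $G/H$, since locally $F_x=F_o\circ A(x)$ with $A$ smooth. We will see that all Hilbert geometries are weakly smooth.

The Binet–Legendre metric of $F$ is the Riemannian metric whose dual quadratic form at $x$ is, up to a constant, the average of $\xi(u)^2$ over the unit ball of $F_x$, see Matveev and Troyanov (2012). Linear isometries between tangent norms preserve it. We say that $F$ is *parallel* for a connection when it is preserved by parallel transport.

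**Theorem 2.** *Let $(X,F)$ be a complete, connected, weakly smooth Finsler manifold, and let $g$ be its Binet–Legendre metric.*

1. *$X$ is locally contractive if and only if $g$ is smooth, has non-positive sectional curvature, and $F$ is parallel for its Levi-Civita connection.*
2. *$X$ has a contractive mean if and only if these conditions hold and $X$ is simply connected. The Fréchet mean of $g$ is then contractive for the distance of $F$.*

The proof is given in appendix 7.2. Thus, in this class, a distance that has a contractive mean has one that is a Riemannian Fréchet mean. This mean is equivariant under all diffeomorphisms preserving $F$.

For smooth strongly convex norms, point 1 is the theorem of Ivanov and Lytchak (2019). Their proof starts from the geodesic flow of $F$. Here there is no such flow, and the connection has to be extracted from the Lipschitz map $M$.

## 5 Hilbert distances on convex cones

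Let $\mathcal C$ be a proper open convex cone in a real vector space of dimension $n+1\ge2$. Its gauge and its Hilbert distance are

$$\mathsf m(x,y)=\inf\{\lambda>0:\lambda y-x\in\overline{\mathcal C}\},\qquad d_H(x,y)=\log\big(\mathsf m(x,y)\,\mathsf m(y,x)\big).$$

Identify $\mathcal C/\mathbb R_{>0}$ with a bounded affine section $\Omega\subset\mathbb R^n$. Then $d_H$ is complete, straight segments are shortest paths, and $d_H$ is the length distance of

$$F_x(u)=a(x,u)+a(x,-u),\qquad a(x,u)=\inf\{t>0:x+u/t\in\Omega\}. \tag{6}$$

The cone is *symmetric* if it is homogeneous and self-dual for some inner product. It is allowed to be reducible. In that case $\Omega$ is identified with the determinant one surface, a Riemannian symmetric space of non-positive curvature, see Faraut and Korányi (1994).

**Theorem 3.** *Let $\mathcal C$ be a finite dimensional proper open convex cone. The following are equivalent.*

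1. *Some non-empty open subset of $(\Omega,d_H)$ carries a contractive midpoint map.*
2. *$(\Omega,d_H)$ has a contractive mean.*
3. *$\mathcal C$ is symmetric.*

*In that case the Fréchet mean is contractive for $d_H$, and the Riemannian midpoint is the only contractive midpoint map on $\Omega$.*

The proof is given in appendix 7.3. The new implication is from 1 to 3.

The uniqueness statement applies to the extrinsic mean of Chevallier and Nielsen (2024), which sends two points $x,y$ of determinant one to the ray of $x+y$. On Lorentz cones it is the Riemannian midpoint, by their theorem 4. In rank at least 3, take for $x$ the unit and for $y$ an element with eigenvalues $t,t^{-1},1,\dots,1$, where $t\ne1$. Then $x+y$ is not proportional to $y^{1/2}$, so the extrinsic mean is not contractive for $d_H$.

## 6 Discussion and open problems

In the class of theorem 2, a change of distance can only retain a contractive mean if the new norm is invariant under the holonomy of a non-positively curved Riemannian metric. Theorem 3 shows that for Hilbert distances, symmetric cones are exactly the cones on which such a mean exists.

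We do not know whether weak smoothness can be removed. The expected statement is that the Binet–Legendre metric of every locally contractive Finsler manifold is locally CAT(0). Corollary 1 settles only the case where one tangent norm is Euclidean. In the wider setting of theorem 1, there need not be a CAT(0) metric with the same constant speed geodesics: the branched double cover of a normed plane in Ivanov and Lytchak (2019, section 6) is a counterexample.

Our arguments use volumes and holonomy groups. They leave open the analogue of theorem 3 for Hilbert distances in infinite dimension.

## 7 Appendix

### 7.1 Proof of theorem 1

For two norms on $\mathbb R^n$, define the volume ratio

$$v(\nu,\nu')=\max\left\{\frac{\mathbf J(\nu\circ T)}{\mathbf J(\nu')}:\ T\text{ linear},\ \nu\circ T\le\nu'\right\}\in(0,1].$$

It is continuous, depends only on the isometry classes, and equals 1 exactly when the norms are isometric. Composing linear maps gives

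$$v(\nu,\nu'')\ge v(\nu,\nu')\,v(\nu',\nu''). \tag{7}$$

Put $\delta(x,y)=1-v(F_x,F_y)$ when $x$ and $y$ are regular, and $\delta(x,y)=1$ otherwise. We will show that the average of $\delta$ over pairs at distance less than $r$ is $O(r^2)$.

Fix $o\in X$. Choose $r_0$ such that $K=\overline B(o,12r_0)$ is compact, and lies in a chart and in the domain of a contractive midpoint map $M$. We identify the chart with a subset of $\mathbb R^n$.

**1. Chains.** A *chain* is a sequence $x_0,\dots,x_N$ in $K$ such that $x_k=M(x_{k-1},x_{k+1})$ for $0<k<N$. Such discrete geodesics are used in Basso (2020).

**Lemma 1.** *For $a,b\in K$ and $N\ge1$ there is a unique chain with $x_0=a$ and $x_N=b$. Its steps have length $d(a,b)/N$. For two chains, $k\mapsto d(x_k,x_k')$ is convex. Moreover, if $\overline B(x,3d(x,y))\subset K$, there are $z,z'\in K$ with $M(x,z)=M(z',x)=y$.*

*Proof.* With fixed endpoints, the map $(x_k)\mapsto(M(x_{k-1},x_{k+1}))$ contracts the distance $\max_k d(x_k,x_k')/\sin(\pi k/N)$ by the factor $\cos(\pi/N)$. This gives existence and uniqueness. Convexity is Eq.1. All steps have the same length, and comparison with the constant chain at $a$ shows that this length is $d(a,b)/N$.

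Let $r=d(x,y)>0$. For $z$ on the boundary of $B(x,3r)$, the path $\sigma(z,M(x,z),\cdot)$ stays at distance at least $3r/2$ from $x$, so it avoids $y$. Hence $M(x,\cdot)$ has the same Brouwer degree at $y$ as the identity of $B(x,3r)$, and takes the value $y$. The same argument applies to $M(\cdot,x)$. $\square$

The last assertion allows us to extend chains in both directions. We also need a linearization lemma, due to Lindenstrauss (1964).

**Lemma 2.** *Let $\Psi$ be a map between finite dimensional vector spaces, with $\nu(\Psi(w)-\Psi(w'))\le q(w-w')$ for a norm $\nu$ and a seminorm $q$. If $\Psi$ is linear on a subspace $Y$, then $\Psi|_Y$ has a linear extension $L$ with $\nu\circ L\le q$.*

*Proof.* Average $\Psi(w+y)-\Psi(y)$ over $y$ in larger and larger balls of $Y$. A locally uniform subsequential limit $\Psi_\infty$ obeys the same Lipschitz bound, and satisfies $\Psi_\infty(w+y)=\Psi_\infty(w)+\Psi(y)$ for $y\in Y$. Let $L$ be its derivative at a point of differentiability. $\square$

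**2. A volume inequality.** Fix $a\in B(o,r_0)$ and $N$. Let $x_k(b)$ be the chain from $a$ to $b\in B(o,5r_0)$. The maps $x_k$ are Lipschitz. For almost every $b$ they all have a differential $X_k$ and a metric differential $p_k$. By the area formula, we may also assume that $x_k(b)$ is regular whenever $\mathbf J(p_k)>0$. In that case $p_k=F_{x_k}\circ X_k$.

By lemma 1, $p_k$ is convex in $k$, and $p_0=0$. Hence $p_k/k$ is non-decreasing. Put

$$\Delta_k=\Big(\frac Nk\Big)^n\frac{\mathbf J(p_k)}{\mathbf J(p_N)},\qquad \Delta_0=0,\qquad y_k=k\Delta_k.$$

Then $\Delta_k$ is non-decreasing and $\Delta_N=1$.

**Lemma 3.** *For almost every $b$ and all $0<k<N$,*

$$y_{k+1}-2y_k+y_{k-1}\ \ge\ \delta(x_k,x_{k+1})\,y_{k+1}. \tag{8}$$

*Proof.* If $y_k=0$, this follows from $\delta\le1$. Otherwise $X_k$ and $X_{k+1}$ are invertible, and $x_k$, $x_{k+1}$ are regular. Let $\Psi$ be a locally uniform subsequential limit, as $\varepsilon\to0$, of

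$$(\xi,w)\mapsto\frac2\varepsilon\Big(M\big(x_{k-1}(b+\varepsilon\xi),\,x_{k+1}(b)+\varepsilon w\big)-x_k(b)\Big).$$

By Eq.1 and Eq.4,

$$F_{x_k}\big(\Psi(\xi,w)-\Psi(\xi',w')\big)\le p_{k-1}(\xi-\xi')+F_{x_{k+1}}(w-w').$$

The chain equation gives $\Psi(\xi,X_{k+1}\xi)=2X_k\xi$. Lemma 2 therefore provides linear maps $A,T$ with

$$A+TX_{k+1}=2X_k,\qquad F_{x_k}\circ A\le p_{k-1},\qquad F_{x_k}\circ T\le F_{x_{k+1}}.$$

Write $A=\frac{k-1}kX_kS$, with $S=0$ when $k=1$. Since

$$\tfrac{k-1}k\,p_k\circ S\le p_{k-1}\le\tfrac{k-1}k\,p_k,$$

the eigenvalues $\lambda_i$ of $S$ have modulus at most 1, and $|\det S|\,\Delta_k\le\Delta_{k-1}$.

With $c=\frac{k-1}{k+1}$ we have $TX_{k+1}=\frac{k+1}kX_k\big((1+c)I-cS\big)$. Moreover,

$$|\det((1+c)I-cS)|\ge\prod_i\big(1+c(1-|\lambda_i|)\big)\ge1+c\sum_i(1-|\lambda_i|)\ge1+c(1-|\det S|).$$

By definition of $\delta=\delta(x_k,x_{k+1})$, we have $\mathbf J(F_{x_k}\circ TX_{k+1})\le(1-\delta)\mathbf J(p_{k+1})$. Combining these relations gives

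$$(1-\delta)\Delta_{k+1}\ge(1+c)\Delta_k-c\Delta_{k-1}.$$

Multiplying by $k+1$ gives Eq.8. $\square$

Multiply Eq.8 by $N-k$ and sum over $k$. The left side sums to $y_N-Ny_1\le N$. Take $N=3m$, shift the index by one and keep the middle third of the terms. Their weights $(N-k+1)k$ are at least $m^2$, so

$$\sum_{m<k\le2m}\delta(x_{k-1},x_k)\,\mathbf J(p_k)\le\frac3m\,\mathbf J(p_N). \tag{9}$$

**3. Integration.** Let $\psi_k(a,y)$ be the next to last point of the chain with $k$ steps from $a$ to $y$. By uniqueness, $x_{k-1}=\psi_k(a,x_k)$. Below, integrals are taken with respect to $\mathcal H^n$, and $C$ denotes constants independent of $m$ and $a$.

Let $m<k\le2m$ and $y\in B(o,r_0)$. By lemma 1, the chain with $k$ steps from $a$ to $y$ extends to a chain with $N$ steps, ending in $B(o,5r_0)$. Hence the image of $b\mapsto x_k(b)$ contains $B(o,r_0)$. Integrating Eq.9 over $b$ in the chart and applying the area formula, we get

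$$\sum_{m<k\le2m}\int_{B(o,r_0)}\delta(\psi_k(a,y),y)\,dy\le\frac Cm. \tag{10}$$

Now fix $y\in B(o,r_0/2)$. The map $a\mapsto\psi_k(a,y)$ is $1/k$-Lipschitz. Extending chains backwards shows that it maps $B(o,r_0)$ onto a set containing $B(y,r_0/(2k))$. Therefore, with $r=r_0/(4m)$,

$$\int_{B(o,r_0)}\delta(\psi_k(a,y),y)\,da\ \ge\ m^n\int_{B(y,r)}\delta(x,y)\,dx.$$

Integrating Eq.10 over $a$ yields

$$\int_{B(o,r_0/2)}\int_{B(y,r)}\delta(x,y)\,dx\,dy\le C\,r^{n+2}. \tag{11}$$

**4. Conclusion.** Fix a norm $\nu$ and put $u(x)=v(F_x,\nu)$. By Eq.7, $u(y)-u(x)\le\delta(x,y)$. Exchanging $x$ and $y$, Eq.11 shows that the integral of $|u(x)-u(y)|$ over pairs in $B(o,r_0/2)$ at distance less than $r$ is $O(r^{n+2})$.

In the chart, mollify $u$ at a scale equal to a small fixed multiple of $r$. The gradient of the mollified function at $y$ is bounded by

$$Cr^{-n-1}\int_{B(y,r)}|u(x)-u(y)|\,dx.$$

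Its $L^1$ norm near $o$ is therefore $O(r)$. Letting $m\to\infty$ shows that $u$ is almost everywhere constant near $o$, hence on $X$ by connectedness.

Apply this to a countable dense family of norms $\nu$. By continuity of $v$, there is a set of full measure on which $v(F_x,\nu)=v(F_y,\nu)$ for all $\nu$. Taking $\nu=F_y$ shows that $F_x$ and $F_y$ are isometric. On a Finsler manifold the conclusion extends to all points by continuity. $\square$

### 7.2 Proof of theorem 2

**1. Construction of the connection.**

**Lemma 4.** *Let $U$ be an open subset of a weakly smooth Finsler manifold, carrying a contractive midpoint map. There is a unique smooth torsion-free connection on $U$ for which $F$ is parallel.*

*Proof.* Work in a chart as in definition 2. For a matrix $A$, put

$$\Theta^\rho_z(A)=\int (dF_z)_u(Au)\,\rho(u)\,du=-\int F_z(u)\operatorname{div}\big(\rho(u)Au\big)\,du.$$

The first expression makes sense because $F_z$ is Lipschitz in $u$. The second shows that $\Theta_z^\rho$ is smooth in $z$.

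*A linear system.* A torsion-free connection has the form $\nabla_wW=D_wW+B_z(W,w)$ with $B_z$ symmetric. Let $P_t$ be its parallel transport along a curve $\gamma$, and let $\rho_t$ be the image of the density $\rho$ under $P_t$. Then

$$\frac d{dt}\int F_{\gamma(t)}(P_tu)\rho(u)\,du=df^{\rho_t}_{\gamma}(\gamma')-\Theta_\gamma^{\rho_t}\big(B_\gamma(\cdot,\gamma')\big).$$

Hence $F$ is parallel if and only if

$$\Theta_z^\rho\big(B_z(\cdot,w)\big)=df_z^\rho(w)\qquad\text{for all }z,w,\rho. \tag{12}$$

At each $z$, this system is injective in the unknown $B_z$. Indeed, if all its left sides vanish, the flow of each $B_z(\cdot,w)$ preserves $F_z$, hence $g_z$. The form $g_z(B_z(u,w),u')$ is then symmetric in $(u,w)$ and skew in $(u,u')$, so it vanishes. This proves uniqueness, and it remains to solve Eq.12 locally.

*The first order of $M$.* Write $M(z-h,z+h)=z+Q(z,h)$. We claim that $Q(z,h)=o(|h|)$, locally uniformly in $z$.

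Rescale $M$ by factors $1/|h_j|\to\infty$ around points $z_j\to z$. A subsequence converges to a contractive midpoint map $M_\infty$ on $(\mathbb R^n,F_z)$. Let $u$ be a point where $F_z$ has a differential $\ell$. Eq.2 with $p=\mp\lambda u$ and $\lambda\to\infty$ gives

$$\pm\ell(M_\infty(x,y))\le\pm\tfrac12\ell(x+y).$$

These forms $\ell$ span the dual space, so $M_\infty(x,y)=(x+y)/2$, which proves the claim. This uniqueness in normed spaces goes back to Gähler and Murphy (1981).

*The second order of $M$.* The map $Q$ is Lipschitz. At its points of differentiability, Eq.1 gives

$$F_{z+Q}\big(u+(\partial_zQ\pm\partial_hQ)u\big)\le F_{z\pm h}(u).$$

Let $\rho\ge0$, and omit it from the notation. Bound the convex function $F_{z+Q}$ from below by its tangent at $u$, and integrate against $\rho$. We obtain

$$s^\pm:=f(z\pm h)-f(z+Q)-\Theta_{z+Q}(\partial_zQ\pm\partial_hQ)\ge0.$$

Since $Q=o(|h|)$ and its derivatives are bounded,

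$$s^\pm=\pm\big(df_z(h)-\Theta_z(\partial_hQ)\big)-\Theta_z(\partial_zQ)+o(|h|).$$

Let $\chi\ge0$ be a test function of $z$. Integration by parts gives $\int\chi\,\Theta_z(\partial_zQ)\,dz=o(|h|)$. Hence $\int\chi\,(s^++s^-)\,dz=o(|h|)$. As $|s^+-s^-|\le s^++s^-$, it follows that, for almost every $h$,

$$\int\chi(z)\,\big|\Theta_z(\partial_hQ(z,h))-df_z(h)\big|\,dz=o(|h|). \tag{13}$$

Let $\eta_\varepsilon$ be a mollifier in $h$, and define the symmetric bilinear maps

$$B^\varepsilon_z(u,w)=\int Q(z,h)\,\partial_u\partial_w\eta_\varepsilon(h)\,dh.$$

Then

$$\Theta_z\big(B_z^\varepsilon(\cdot,w)\big)-df_z(w)=-\int\big(\Theta_z(\partial_hQ)-df_z(h)\big)\,\partial_w\eta_\varepsilon(h)\,dh.$$

By Eq.13, the right side has local $L^1$ norm $o(\varepsilon)\,O(1/\varepsilon)$ in $z$, which tends to 0. By linearity this holds for every $\rho$.

Near a given point, finitely many of the equations in Eq.12 form an injective system, which has a smooth left inverse. Applying this inverse shows that $B^\varepsilon$ converges in $L^1_{\rm loc}$ to a smooth field $B$. This field satisfies each equation of Eq.12 almost everywhere, hence everywhere. $\square$

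If $X$ is locally contractive, these connections agree on overlaps. Their parallel transport preserves $F$, hence $g$. So $g$ is smooth and the connection is its Levi-Civita connection. The metric $g$ is complete, since it is uniformly equivalent to $F$.

**2. The sign of the curvature.** Pass to the universal cover. As in Szabó (1981), we use two classical results. By de Rham's theorem, the cover is a product of a Euclidean space and of non-flat irreducible factors $X_1,\dots,X_q$, and its holonomy group is the product of theirs. By the theorem of Berger and Simons, see Simons (1962), each $X_i$ is a symmetric space or has a holonomy group transitive on the unit sphere.

Multiplying the metrics of the factors by constants changes neither the connection nor its curvature tensor $R$.

**Lemma 5.** *Fix $i\ge1$. After rescaling the factors, $|\cdot|_g\le F$, and there is a vector $v$ with $|v|_g=F(v)=1$ whose component $v_i$ is non-zero. Let $\mathcal E$ be the set of all parallel transports of $v$. A short $g$-geodesic arc with velocity in $\mathcal E$ is the only $F$-shortest path between its ends, and its midpoint is their only $F$-midpoint.*

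*Proof.* If the constant on $X_i$ is large enough, a vector maximizing $|v|_g/F(v)$ has $v_i\ne0$. Normalize the maximum to 1. It is the same at all points, by parallelism.

The arc has the same length for $g$ and $F$, so its ends are at the same distance for both. Since $|\cdot|_g\le F$, an $F$-shortest path or $F$-midpoint between them is also one for $g$. These are unique for nearby points. $\square$

Let $v\in\mathcal E$ be based at $x$, and suppose that $R(w,v)v=\lambda w$ with $\lambda>0$ and $w\ne0$. The operator $A=R(w,v)/\lambda$ lies in the holonomy algebra. Hence $v_\tau=e^{\tau A}v$ is a curve in $\mathcal E$ with initial derivative $w$. By lemma 5, for small $r$,

$$M\big(x,\exp_x(rv_\tau)\big)=\exp_x(rv_\tau/2).$$

Let $J$ be the Jacobi field of this variation. Eq.1 gives $F(J(r/2))\le\frac12F(J(r))$. But the Jacobi equation in a parallel frame gives

$$F(J(s))=s\,(1-\lambda s^2/6)\,F(w)+O(s^4),$$

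a contradiction. Therefore $R(\cdot,v)v$ has no positive eigenvalue.

If the holonomy of $X_i$ is transitive, the components $v_i$ of vectors of $\mathcal E$ take every direction at every point, so $X_i$ has non-positive curvature. If $X_i$ is symmetric, then $\mathrm{Ric}(v_i,v_i)\le0$ excludes the compact type, with the same conclusion.

This proves necessity in point 1. For point 2, a contractive mean gives a conical bicombing, so $X$ is contractible.

**3. The converse.** Let $g$ be any complete Riemannian metric of non-positive curvature on a simply connected manifold, and let $F$ be parallel for it. We show that $F(J)$ is convex along every Jacobi field $J$. The smooth case is due to Kristály et al. (2004), and we include a short argument.

Approximate $F^2$ at one point by the square of a smooth strongly convex norm, average over the isometry group of $F$, and extend by parallel transport. This reduces the claim to the case where $F$ is smooth and strongly convex.

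Let $H$ be the Hessian of $F^2/2$ at a vector $J\ne0$. For $A$ in the holonomy algebra, the invariance of $F$ and its derivative give

$$H(J,AJ)=0,\qquad H(w,AJ)=-H(J,Aw).$$

With the Bianchi identity, these imply

$$H(v,R(w,J)J)-H(w,R(v,J)J)=H(J,R(v,w)J)=0.$$

So $R(\cdot,J)J$ is $H$-symmetric. Its eigenvalues are non-positive, hence

$$H(J,R(J,v)v)=H(v,R(v,J)J)\le0.$$

Along a geodesic with velocity $v$, we have $J''=-R(J,v)v$. Thus $dF_J(J'')\ge0$, and $F(J)''\ge0$ wherever $J\ne0$. Being non-negative and continuous, $F(J)$ is convex.

Integrating along curves of endpoints shows that the $g$-geodesics satisfy Eq.3 for the distance of $F$. Applied to the universal cover, this proves sufficiency in point 1.

For the Fréchet mean we follow Lawson and Lim (2011). Let $(Y_k,Y_k')$ be independent samples of an optimal coupling of $\mu$ and $\nu$. Put $Z_1=Y_1$ and $Z_k=\sigma(Z_{k-1},Y_k,1/k)$, and define $Z'_k$ likewise. By Eq.3,

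$$d(Z_k,Z_k')\le\frac1k\sum_{j\le k}d(Y_j,Y_j').$$

By the law of large numbers of Sturm (2003), $Z_k$ and $Z_k'$ converge almost surely to the Fréchet means of $\mu$ and $\nu$. The right side converges to $W_1(\mu,\nu)$. $\square$

### 7.3 Proof of theorem 3

Clearly 2 implies 1. If $\mathcal C$ is symmetric, parallel transport along geodesics of the determinant one surface is given by automorphisms of $\mathcal C$, which preserve $F$. By part 3 of appendix 7.2, the Fréchet mean is contractive. Thus 3 implies 2. We now assume 1 and prove 3.

**1. Analytic continuation of the connection.** For a test function $\rho$, put $P(\theta)=\int_0^\infty\rho(s\theta)s^n\,ds$ on the unit sphere. The ray from $x$ in direction $\theta$ leaves $\Omega$ at distance $1/a(x,\theta)$. Polar coordinates therefore give

$$\int a(x,u)\rho(u)\,du=\int_{\mathbb R^n\setminus\Omega}P\Big(\frac{p-x}{|p-x|}\Big)\frac{dp}{|p-x|^{n+1}}. \tag{14}$$

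The right side is smooth in $x\in\Omega$. By Eq.6, $F$ is weakly smooth. Lemma 4 gives a connection preserving $F$ on a non-empty open set.

Let $\mathcal G$ be the family of products of a polynomial and a centered Gaussian with arbitrary positive definite covariance. For $\rho\in\mathcal G$, use the Euclidean structure of its Gaussian in Eq.14. Then $P$ is a polynomial. The integrand extends holomorphically in $x$, locally uniformly in $x$ and with an integrable bound. Hence $f^\rho$ is real analytic on $\Omega$. So is $\Theta^\rho$, since $\operatorname{div}(\rho Au)\in\mathcal G$.

The family $\mathcal G$ is stable under linear changes of variable and separates tempered distributions. Consequently Eq.12, taken over $\rho\in\mathcal G$, is still injective and still equivalent to the parallelism of $F$.

On a small ball around any point of $\Omega$, an injective finite subsystem determines an analytic candidate $B$. If Eq.12 is solvable on an open part of this ball, the solution there equals $B$. All the equations then hold on the whole ball, by analyticity. Since $\Omega$ is connected, $F$ is parallel for a smooth torsion-free connection on all of $\Omega$.

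As before, this is the Levi-Civita connection of a complete metric $g$. Since $\Omega$ is simply connected, the de Rham decomposition and lemma 5 apply to it.

**2. The metric $g$ is symmetric.** By the theorem of Berger and Simons, it is enough to show that a factor $X_i$ with transitive holonomy has constant curvature.

Take $\mathcal E$ from lemma 5. Straight segments are $F$-shortest, so geodesics with velocity in $\mathcal E$ are straight lines. Let $\gamma(s)=x+\lambda(s)v$ be one of them, with $v\in\mathcal E$. Put $\alpha=a(x,v)$ and $\beta=a(x,-v)$, so that $\alpha+\beta=1$. Unit Hilbert speed means

$$\lambda(s)=\frac{e^s-1}{\beta+\alpha e^s},\qquad\text{whence}\qquad\frac{\lambda(s)}{\sqrt{\lambda'(s)}}=2\sinh(s/2).$$

Let $w$ be tangent to $X_i$ and orthogonal to $v_i$, and let $W(s)$ be its parallel transport along $\gamma$. Write $\equiv$ for equality modulo $\mathbb Rv$ in the affine coordinates of $\Omega$.

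For any $s$, transitivity provides a curve in $\mathcal E$, based at $\gamma(s)$, which passes through $\gamma'(s)$ with derivative $W(s)$. The corresponding geodesics are straight lines through $\gamma(s)$. Their Jacobi field $J_s$ therefore satisfies

$$J_s(s+t)\equiv\frac{\lambda(s+t)-\lambda(s)}{\lambda'(s)}\,W(s).$$

The Jacobi equation also gives $J_s(s+t)=tW(s+t)+O(t^3)$. Comparing the terms in $t^2$, we find that the ordinary derivative of $W$ satisfies $W'\equiv\frac{\lambda''}{2\lambda'}W$. Hence $W(s)\equiv\sqrt{\lambda'(s)}\,w$, and

$$J_0(s)\equiv\lambda(s)\,w\equiv2\sinh(s/2)\,W(s).$$

Both $J_0$ and $W$ are orthogonal to $\gamma'$, so $J_0=2\sinh(s/2)W$. It follows that $R(w,v_i)v_i=-w/4$.

The vectors $v_i$ have a fixed length and take every direction at every point of $X_i$. Thus $X_i$ has constant curvature, and $(\Omega,g)$ is a symmetric space.

**3. The cone is symmetric.** Each geodesic symmetry of $g$ commutes with parallel transport and has differential $-I$ at its center. It therefore preserves $F$ and is an isometry of $d_H$.

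We use two results of Walsh (2018). By his corollary 1.4, if $\mathcal C$ is not symmetric, every isometry of $d_H$ is induced by a linear automorphism of $\mathcal C$. By his theorem 1.1, $\mathcal C$ is symmetric whenever there is a map $\iota:\mathcal C\to\mathcal C$ with $\mathsf m(\iota x,\iota y)=\mathsf m(y,x)$ for all $x,y$.

Suppose that $\mathcal C$ is not symmetric, and let

$$\mathcal S=\Big\{x\in\mathcal C:\int_{\mathcal C^*}e^{-\langle x,\xi\rangle}d\xi=1\Big\}.$$

This surface meets each ray once, and is preserved by the automorphisms of determinant $\pm1$.

For $x,y\in\mathcal S$, a geodesic symmetry exchanges their rays. Its linear lift, normalized to have determinant $\pm1$, exchanges $x$ and $y$. Hence $\mathsf m(x,y)=\mathsf m(y,x)$ on $\mathcal S$. Define $\iota(tx)=t^{-1}x$ for $x\in\mathcal S$ and $t>0$. Then

$$\mathsf m(\iota(tx),\iota(t'y))=\frac{t'}t\,\mathsf m(x,y)=\mathsf m(t'y,tx).$$

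So $\mathcal C$ is symmetric, a contradiction.

**4. Uniqueness of the midpoint.** Let $\mathcal C$ be symmetric, with Jordan unit $e$, trace inner product and quadratic representation $\mathrm P$. Let $M$ be a contractive midpoint map on $\Omega$. After conjugating $M$ by an automorphism, it is enough to consider the pair $(e,y)$. Write $y=\sum y_ic_i$ in a Jordan frame, and let $z$ represent the ray $M(e,y)$.

For $i\ne j$, put $p_t=t^{-1}c_i+tc_j+\sum_{k\ne i,j}c_k$. For any $x\in\mathcal C$, the gauges $\mathsf m(x,p_t)$ and $\mathsf m(p_t,x)$ are the largest eigenvalues of $\mathrm P(p_t^{-1/2})x$ and $\mathrm P(p_t^{1/2})x^{-1}$. Hence

$$d_H(x,p_t)-2\log t\ \longrightarrow\ \log\big(\langle c_i,x\rangle\langle c_j,x^{-1}\rangle\big)\qquad(t\to\infty).$$

Eq.2 then gives

$$\langle c_i,z\rangle\langle c_j,z^{-1}\rangle\le\sqrt{y_i/y_j}. \tag{15}$$

Write $z=\sum_l z_le_l$ with distinct eigenvalues $z_l$. The numbers $\langle c_i,e_l\rangle$ are non-negative and sum to 1 over $l$. By the Cauchy–Schwarz inequality, $\langle c_i,z\rangle\langle c_i,z^{-1}\rangle\ge1$. Equality holds only if $c_i$ is orthogonal to all the $e_l$ but one, in which case $zc_i$ is a multiple of $c_i$.

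Multiplying Eq.15 for $(i,j)$ and for $(j,i)$ forces equality throughout. So $z=\sum_i zc_i$ is diagonal in the frame $(c_i)$, and its coefficients have ratios $\sqrt{y_i/y_j}$. Thus $z$ is proportional to $y^{1/2}$, the Riemannian midpoint of $e$ and $y$. $\square$
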